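\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\trot}{\hat\tau_{\mathrm{rot}}}
\newcommand{\tdf}{\hat\tau_{\mathrm{df}}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\begin{center}
\textbf{\Large The price of imposing the null hypothesis in matrix completion for causal panel data models}

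\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent To allow permutation inference, the matrix completion estimator can be fitted to all cells of a panel under the null of no effect, with penalties cross-validated on the control cells. The mean treated residual, rescaled by a rule of thumb, then serves as the effect estimate. We find its probability limit when the null is false. For any assignment pattern and a penalty on the scale of the noise, the limit depends on the treatment matrix through its singular values. Under staggered adoption it is zero. When cells are treated independently with probability $w$, we also find the limit of the cross-validated penalty. The estimate of an effect $\tau$ is then consistent if and only if $\tau^2\le\sigma^2(2-w)/(1-w)^3$, where $\sigma^2$ is the shock variance. Larger effects are attenuated by an explicit factor, and the limit stays bounded as $\tau\to\infty$. A degrees-of-freedom correction and one refit give an asymptotically normal estimate that is centered at every $\tau$.

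\medskip
\noindent\textit{Matrix completion; Panel data; Cross-validation; Attenuation bias; Random matrices}
\end{abstract}

\section{Introduction}

Permutation tests for counterfactual panel estimators fit the outcome model under the null hypothesis, to treated and control cells alike \citep{cwz}. \citet{heiniger} applies this principle to the matrix completion estimator of \citet{athey} with $l_1$-penalized covariates, and reads a point estimate off the same fit. The estimate is the mean treated residual divided by the share of control cells. This \textit{rule of thumb} is meant to restore the part of the effect that the fit absorbs. In the simulations of that paper it removes the bias in large panels.

We ask what this estimator converges to when the null is false. Its penalty is cross-validated on control cells, which contain no treatment. It is then applied to data in which the omitted treatment acts as additional noise. The answer depends on whether the penalty is large enough to keep this noise out of the factor matrix, and so on the exact constant that cross-validation selects. We obtain four results.

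1) For any assignment pattern and a given penalty on the scale of the noise, we compute the limit of the estimator. It loses the low-rank part of the treatment matrix entirely, and a further amount if the omitted effect lifts the noise spectrum above the penalty.

2) Under independent assignment with probability $w$, cross-validation places the singular value threshold asymptotically at the largest singular value of the training noise.

3) The cross-validated estimator is therefore consistent exactly when the effect is at most $\sqrt{(2-w)/(1-w)^3}$ shock standard deviations. This number does not depend on the aspect ratio of the panel, the number of factors or folds, or the shape of the shock distribution. Beyond it, the fitted rank is proportional to the size of the panel and the estimate is attenuated.

4) The factor that the rule of thumb then misses is the share of residual degrees of freedom, which can be computed from the fit.

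Existing theory for treatment coefficients under a nuclear norm penalty includes the treatment as a regressor \citep{moon,farias,awz} or leaves the treated cells out \citep{athey,alex}. The validity theorems of \citet{cwz} and \citet{heiniger} assume the null. To our knowledge, no limit has been derived for the null-imposed estimate under an alternative. The available results on the penalty are also too coarse to give one. Cross-validation is known to attain near-optimal error rates \citep{hamidi,chaudhuri}. Expansions of the completion estimator take a sufficiently large multiple of the noise level as the penalty \citep{chen}, and \citet{bellec} bounds the in-sample error from below at a sufficiently small multiple. We close the gap between these two ranges for the out-of-sample error. The closest precedent is the optimality of soft thresholding at the noise edge for a fully observed matrix \citep{gavish}, where the estimator has a closed form.

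Section~\ref{sec:est} describes the estimator and Section~\ref{sec:theory} states the results. Section~\ref{sec:ill} evaluates the limit for square panels, and Section~\ref{sec:conc} concludes. The Appendix lists the published results that we use and contains the proofs.

\section{The null-imposed matrix completion estimator}\label{sec:est}

We observe $N$ units over $T$ periods, with a binary treatment matrix $W$ and outcomes
\begin{equation}\label{eq:model}
Y=\tau W+Y^*+U,\qquad Y^*=L^*+XH^*Z+V(\beta^*)+\Gamma^*\one^\top+\one\Delta^{*\top}.
\end{equation}
Here $L^*$ is the factor matrix, $X\in\mathbb R^{N\times P}$ and $Z\in\mathbb R^{Q\times T}$ hold unit and time covariates, and $V(\beta)=\sum_{j\le J}\beta_jV_j$ combines the unit-time covariates $V_j\in\mathbb R^{N\times T}$. The fixed effects $\Gamma^*,\Delta^*$ absorb means, so we center the rows and columns of $L^*$, the columns of $X$ and the rows of $Z$.

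We write $s_1(A)\ge s_2(A)\ge\dots$ for singular values, $\norm A$, $\norm A_F$ and $\norm A_*$ for the spectral, Frobenius and nuclear norms, and $\ip AB=\tr A^\top B$. The map $P_\Omega$ sets all entries outside $\Omega$ to zero. The \textit{fit on} $\Omega$ is $\hat Y=\hat L+X\hat HZ+V(\hat\beta)+\hat\Gamma\one^\top+\one\hat\Delta^\top$, where the parameters minimize
\begin{equation}\label{eq:fit}
\frac1{|\Omega|}\norm{P_\Omega(Y-\hat Y)}_F^2+\lambda_L\norm{\hat L}_*+\lambda_H\norm{\hat H}_1+\lambda_\beta\norm{\hat\beta}_1
\end{equation}
with entrywise $l_1$ norms. Ties are broken by any rule that uses only the inputs of \eqref{eq:fit}. The residual is $R=P_\Omega(Y-\hat Y)$.

The \textit{null-imposed fit} takes $\Omega$ to be the whole panel. With $\hat w$ the share of treated cells, the rule-of-thumb estimate is
\begin{equation}\label{eq:rot}
\trot=\trot(Y)=\frac{\ip WR}{NT\,\hat w(1-\hat w)}.
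\end{equation}
We measure the nuclear norm penalty by the \textit{cutoff} $c=N\sqrt T\lambda_L/2$. The first-order conditions give $\norm R\le c\sqrt T$, and the entries of $R$ sum to zero. By the Cauchy--Schwarz inequality, in every sample
\begin{equation}\label{eq:ceiling}
|\trot|\le c\big/\sqrt{\hat w(1-\hat w)}.
\end{equation}

\begin{assumption}[Shocks and covariates]\label{a1}\leavevmode
\begin{enumerate}
\item $N\le T$ and $N/T\to\gamma\in(0,1]$ as $N\to\infty$. The $U_{it}$ are iid from a fixed centered sub-Gaussian law with variance $\sigma^2>0$. The $V_j$ have iid standard normal entries. The matrices $U,W,V_1,\dots,V_J$ are independent, and everything else in \eqref{eq:model} is deterministic.
\item The effect $\tau$ and the rank $r\ge1$ of $L^*$ are fixed, and $d=PQ+J=o(N)$.
\item The eigenvalues of $X^\top X/N$ and $ZZ^\top/T$ are bounded away from zero, and the entries of $X$ and $Z$ are $O(\log N)$.
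\item The covariate penalties $\lambda_H,\lambda_\beta$ lie in $[0,\bar\lambda]$, where $d\bar\lambda^2=o(1/N)$.
\end{enumerate}
\end{assumption}

Panels with $N>T$ are covered by transposition, and either group of covariates may be absent. The last condition admits the usual lasso scale $\sqrt{\log d/(NT)}$ when $d\log d=o(N)$.

For the results on cross-validation, cells are treated independently with probability $w$, as in the simulations of \citet{heiniger}. The folds in that paper retain the same share of the control cells as the control cells have of the panel. We implement this by coin flips instead of fixed fold sizes. In each of $K\ge2$ folds, with $K$ fixed, every control cell independently joins the training set $\Omega_k$ with probability $1-w$, and the evaluation set $\Omega_k'$ otherwise. With $\hat Y_k$ the fit on $\Omega_k$, the penalties minimize
\[
\CV(\lambda_L,\lambda_H,\lambda_\beta)=\frac1K\sum_{k=1}^K\frac1{|\Omega_k'|}\norm{P_{\Omega_k'}(Y-\hat Y_k)}_F^2
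\]
over a grid $\Lambda_L\times\Lambda_H\times\Lambda_\beta$. The selected cutoff is $\hat c$. A \textit{1se rule} may instead select any grid point whose criterion exceeds the minimum by at most the standard error across folds at the minimizer.

\begin{assumption}[Assignment, factors and grid]\label{a2}\leavevmode
\begin{enumerate}
\item The $W_{it}$ are iid Bernoulli$(w)$, with $w\in(0,1)$ fixed.
\item $s_r(L^*)/\sqrt N\to\infty$. In the compact singular value decomposition $L^*=\Phi\Sigma\Psi^\top$, the largest row norms of $\Phi$ and $\Psi$ are $o(N^{-1/4})$. The projections of $\Phi$ on the column space of $X$ and of $\Psi$ on the row space of $Z$ tend to zero in norm.
\item The grid is deterministic and has polynomially many points in $N$. Moreover, $\Lambda_L\subset[1/(NT),\infty)$, and every open interval in $(0,\infty)$ contains the cutoff of a grid point for all large $N$.
\end{enumerate}
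\end{assumption}

The grid for $\lambda_L$ may thus run from near interpolation to values that remove all factors.

\section{Theoretical properties}\label{sec:theory}

\begin{definition}[Singular value laws]
The singular value law of an $N\times T$ matrix $A$ is the empirical distribution of $s_j(A)/\sqrt T$, $j\le N$. Its Marchenko--Pastur limit for iid centered entries of variance one is denoted by $\nu$. The upper edge of $\nu$ is $s_+=1+\sqrt\gamma$. If the singular value law of $W$ converges weakly to $\mu$, then $\nu_\tau$ denotes the limiting law of $U+\tau W$ (see Appendix~\ref{app:back}).
\end{definition}

\begin{theorem}[Limit under any assignment]\label{th:any}
Suppose that Assumption~\ref{a1} holds. Let $W$ be deterministic, with $\hat w\to w\in(0,1)$ and limiting singular value law $\mu$. Let the penalties be possibly data-dependent, with a cutoff that converges in probability to $c\in(0,\infty)$. Put
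\[
m_2=\int s^2\,d\mu(s),\qquad F(t)=\frac12\int(s-c)_+^2\,d\nu_t(s).
\]
Then $m_2\le w(1-w)$, the function $F$ is differentiable, and
\[
\trot\pto\frac{\tau m_2-F'(\tau)}{w(1-w)}.
\]
The limit lies between $0$ and $\tau$, and its absolute value is at most $c\int s\,d\mu/(w(1-w))$. If $c\ge\sigma s_+$ and $\tau\ne0$, it equals $\tau$ if and only if $m_2=w(1-w)$ and $\nu_\tau$ is supported in $[0,c]$.
\end{theorem}

The ratio $m_2/(w(1-w))$ is the share of the variation in $W$ that no matrix of rank $o(N)$ captures. It is zero if treatment is assigned to $o(N)$ groups of units. It is also zero under staggered adoption. Indeed, rounding the adoption dates to a grid of $k$ dates changes a fraction $O(1/k)$ of the cells and leaves a matrix of rank at most $k$. In both designs $\trot\pto0$ whatever the effect. Independent assignment is favorable to the rule of thumb, since its ratio is one.

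\begin{theorem}[Limit of the cross-validated penalty]\label{th:cv}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
\hat c\pto c^*=\frac{\sigma s_+}{1-w}.
\]
The cutoff selected by any 1se rule is bounded in probability.
\end{theorem}

The shocks of the full panel have their edge at $\sigma s_+$. The margin $1/(1-w)$ arises because the training sets hold only a fraction $(1-w)^2$ of the cells.\footnote{In \eqref{eq:fit} the loss is divided by the number of cells used, as in \citet{athey} and in the control-only estimator of \citet{heiniger}. If the training loss is divided by $NT$ instead, the same proof gives $\hat c\pto(1-w)\sigma s_+$. The rule of thumb is then inconsistent for every $\tau\ne0$.} The omitted treatment raises the noise variance to $v^2$ below, and so uses up this margin. Define
\[
v^2=\sigma^2+w(1-w)\tau^2,\qquad \kappa=\frac{\sigma}{(1-w)v},\qquad
a(\kappa)=\int s\min(s,\kappa s_+)\,d\nu(s).
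\]

\begin{theorem}[Critical effect size]\label{th:main}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and use the cross-validated penalties in the null-imposed fit. Then
\[
\trot\pto a(\kappa)\,\tau,\qquad \rank(\hat L)/N\pto\nu\big((\kappa s_+,\infty)\big).
\]
In particular, $\trot$ is consistent if and only if
\[
|\tau|\le\tau_c=\sigma\sqrt{\frac{2-w}{(1-w)^3}}.
\]
If $|\tau|<\tau_c$, then $P(\rank\hat L=r)\to1$ and
\[
\sqrt{NT}\,(\trot-\tau)\dto\mathcal N\Big(-\tau(r+1)\big(\gamma^{1/2}+\gamma^{-1/2}\big),\ \frac{\sigma^2}{w(1-w)}\Big).
\]
\end{theorem}

As $w\to0$, the critical effect tends to $\sqrt2\,\sigma$. Even below it, the bias is of the order of the standard error. A 1se rule does not remove the ceiling \eqref{eq:ceiling}, because its cutoff is bounded in probability and does not depend on $\tau$.

The attenuation can be estimated without knowing $\sigma$ or $r$.

\begin{definition}[Degrees-of-freedom correction]
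In the cross-validated null-imposed fit, let $x_j=s_j(\hat L+R)^2/T$ and $\psi(x)=\min(x,\hat c\sqrt x)$. Let $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$, read as the right derivative if $x=y$. Define
\[
\hat a=\frac{T-N}{NT}\sum_{j=1}^N\psi[x_j,0]+\frac1{NT}\sum_{j,k=1}^N\psi[x_j,x_k],
\]
\[
\tdf=\trot/\hat a,\qquad\hat\tau_2=\tdf+\trot(Y-\tdf W).
\]
\end{definition}

Up to $O(N)$, the number $NT(1-\hat a)$ is the divergence of singular value thresholding computed by \citet{cst}. Dividing by the share of residual degrees of freedom is the adjustment that \citet{bz} use to debias the lasso. The refit in $\hat\tau_2$ needs no new cross-validation, because the control outcomes are unchanged.

\begin{theorem}[Correction for every effect size]\label{th:fix}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $\tau$ we have $\hat a\pto a(\kappa)$, $\tdf\pto\tau$ and
\[
\sqrt{NT}\,(\hat\tau_2-\tau)\dto\mathcal N\Big(0,\frac{\sigma^2}{w(1-w)}\Big).
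\]
The mean squared residual of the refit converges in probability to $\sigma^2$.
\end{theorem}

This is the limit law of the infeasible difference in means computed from $Y-Y^*$. As usual for one-step estimators, any consistent starting value could replace $\tdf$. \citet{moon} improve a nuclear norm estimate by iteration in a similar spirit.

\section{Illustration}\label{sec:ill}

For square panels, $\nu$ has density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$. Substituting $s=2\sin\theta$ gives
\[
a(\kappa)=\frac2\pi\Big(\arcsin\kappa+\frac\kappa3(5-2\kappa^2)\sqrt{1-\kappa^2}\Big),\qquad 0<\kappa\le1.
\]
As $\tau\to\infty$, the limit of the estimate tends to $16\sigma/(3\pi\sqrt{w(1-w)^3})$. Table~\ref{tab} evaluates the limits at $w=0.1$, where $\tau_c\approx1.61\sigma$.

\begin{table}[ht]
\centering
\caption{Limits in Theorem~\ref{th:main} for $\gamma=1$ and $w=0.1$}\label{tab}
\begin{tabular}{lccccc}
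\toprule
True effect $\tau/\sigma$ & 1 & 3 & 5 & 10 & $\to\infty$\\
\midrule
$\trot/\sigma$ & 1.00 & 2.93 & 4.30 & 5.60 & 6.29\\
$\rank(\hat L)/N$ & 0 & 0.08 & 0.27 & 0.56 & 1\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Note: The entries are computed from the formulas. They are not simulated.}
\end{table}

Attenuation sets in gradually, and the fitted rank reacts before the estimate does. The baseline simulation of \citet{heiniger} has $\tau=\sigma$ and $w=0.1$, which lies below the critical effect. This agrees with the success of the rule of thumb reported there. The comparison is only qualitative, since that design fixes $N=100$ and has many more covariates than units.

\section{Conclusion}\label{sec:conc}

The rule of thumb restores the part of the effect that the intercept absorbs. It does not restore what the factor matrix absorbs. That part is the whole effect under staggered adoption, and a positive fraction of it under independent assignment once $|\tau|>\tau_c$. A null-imposed estimate near zero is therefore weak evidence about a policy that varies across few groups or dates. These findings concern the point estimate, and do not bear on the size of the permutation test.

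Our analysis assumes iid shocks, a constant effect and $o(N)$ covariates. It treats cross-validation only under independent assignment. We also prove no rate in Theorem~\ref{th:cv}. Few noise singular values lie near the edge, so we expect $\hat c$ to approach $c^*$ slowly and from below, which would add to the attenuation in panels of moderate size.

\appendix
\numberwithin{equation}{section}

\section{Background on random matrices}\label{app:back}

We use the following results, with $N/T\to\gamma\in(0,1]$.

\textit{Independent entries.} Let $E$ have iid entries from a fixed centered sub-Gaussian law of variance one. Its singular value law converges to $\nu$ \citep{mp}, and $\norm E/\sqrt T\to s_+$ \citep{ybk}, both in probability. The law $\nu$ has a positive density on $(1-\sqrt\gamma,s_+)$ and no mass elsewhere. Its moments $M_k=\int s^{2k}d\nu$ satisfy $M_0=1$ and
\begin{equation}\label{eq:rec}
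M_k=(1-\gamma)M_{k-1}+\gamma\sum_{i+j=k-1}M_iM_j.
\end{equation}

\textit{Information plus noise.} Let $W$ be deterministic with limiting singular value law $\mu$. By Theorem~1.1 of \citet{ds}, the singular value law of $U+tW$ converges almost surely to a nonrandom law $\nu_t$ determined by $(t^2,\mu,\sigma,\gamma)$. For $z$ in the upper half-plane, $g=\int(s^2-z)^{-1}d\nu_t(s)$ solves
\[
g=\int\Big(\frac{t^2s^2}{1+\sigma^2\gamma g}-(1+\sigma^2\gamma g)z+\sigma^2(1-\gamma)\Big)^{-1}d\mu(s).
\]

\textit{Matrix Bernstein inequality.} Let $A_e$ be independent centered symmetric $n\times n$ matrices with $\norm{A_e}\le h$ and $\norm{\sum_e\mathbb EA_e^2}\le h$. Then $P(\norm{\sum_eA_e}>x)\le2n\exp(-x^2/(3h))$ for $0<x\le1$ \citep[Theorem~1.4]{tropp}.

\textit{Schur's inequality.} The entrywise product satisfies $\norm{M\circ(AB^\top)}\le\norm M\norm A_{2,\infty}\norm B_{2,\infty}$, where $\norm\cdot_{2,\infty}$ is the largest row norm.

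\section{Proofs}

\subsection{Additional notation}

From here on, $o(\cdot)$ and $O(\cdot)$ are meant in probability. Inequalities with unspecified positive constants $C,c_1$ hold with probability tending to one. All bounds are uniform over the penalties in the stated ranges.

For a fit on $\Omega$, put
\[
\ell=|\Omega|\lambda_L/2,\qquad D=\hat Y-Y^*,\qquad b=\hat\beta-\beta^*,\qquad D_\cA=X(\hat H-H^*)Z+V(b).
\]
Let $\cA$ be the space of all matrices $XHZ+V(\beta)$, with orthogonal projection $P_\cA$. The map $\clip_\ell$ replaces each singular value $s$ by $\min(s,\ell)$. It is the Frobenius projection on $\{A:\norm A\le\ell\}$, and hence is $1$-Lipschitz. It is also the gradient of the spectral Huber function in \citet[Lemma~1]{moon}.

The first-order conditions for the fixed effects say that $R$ has zero row and column sums. The condition for $\hat L$ says that
\begin{equation}\label{eq:kkt}
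\norm R\le\ell,\quad\ip R{\hat L}=\ell\norm{\hat L}_*,\qquad\text{or equivalently}\qquad R=\clip_\ell(\hat L+R).
\end{equation}

Let $\cK$ be a linear map of bounded norm that is independent of the $V_j$. Uniformly in $\beta$,
\begin{equation}\label{eq:V}
\norm{V(\beta)}\le C\sqrt N\norm\beta,\qquad\norm{\cK V(\beta)}_F^2=\big(\tr\cK^*\cK+o(N^2)\big)\norm\beta^2.
\end{equation}
The first bound follows from Gaussian tails on nets of the unit spheres of $\mathbb R^N$, $\mathbb R^T$ and $\mathbb R^J$. For the second, the Gram matrix of the $\cK V_j$ has mean $(\tr\cK^*\cK)I$ and entries of variance $O(N^2)$. It therefore deviates from its mean by $O(JN)=o(N^2)$ in Frobenius norm.

Taking for $\cK$ the projection orthogonal to all $XHZ$ gives $N\norm\beta\le C\norm{XHZ+V(\beta)}_F$. The triangle inequality and Assumption~\ref{a1}.3 then give
\begin{equation}\label{eq:gram}
N\norm H_F+\norm{XHZ}_F+N\norm\beta\le C\norm{XHZ+V(\beta)}_F.
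\end{equation}
By the remaining first-order conditions, the inner product of $R$ with each of the $d$ covariate matrices is at most $NT\bar\lambda/2$ in absolute value. Hence
\begin{equation}\label{eq:PAR}
\norm{P_\cA R}_F\le CN\sqrt d\,\bar\lambda=o(\sqrt N).
\end{equation}
This is the only property of the $l_1$ penalties that we use.

\subsection{Proof of Theorem~\ref{th:any}}

The first lemma compares the residual with the clipped noise. The term $\Xi$ will be needed for Theorem~\ref{th:cv}.

\begin{lemma}[Residuals and clipped noise]\label{l:clip}
Let $E=\sum_{j\le N}s_ju_jv_j^\top$ be the singular value decomposition of a matrix that is independent of the $V_j$, with $\norm E_F=O(N)$. Suppose that $c_1\le\ell\le C\sqrt N$ and
\[
\hat L+R=E-V(b)+B+\Xi,\qquad\rank B\le k,\qquad\norm\Xi_F\le N,
\]
where $k(N+\norm E^2)=o(N^2)$. Put $G=R/\ell$ and $G_0=\clip_\ell(E)/\ell$. Then $\norm b=O(1)$ and
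\begin{equation}\label{eq:clip}
\sum_{j\le N}\max(\ell,s_j)\,\norm{u_j^\top(G-G_0)}^2\le4\sqrt N\norm\Xi_F+o(N^{3/2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $A_0=E-V(b)$ and $m=\ell+\norm{A_0}$. By Weyl's inequality, $A_0+B$ has at most $k$ singular values above $m$. Thus $\clip_m(A_0+B)-A_0$ has rank at most $2k$ and spectral norm at most $2m$. By the Lipschitz property,
\begin{equation}\label{eq:A}
A:=\clip_m(\hat L+R)=E-V(b)+\Xi',
\end{equation}
where $\norm{\Xi'}_F\le\norm\Xi_F+m\sqrt{8k}\le\norm\Xi_F+o(N)(1+\norm b)$. Since $m\ge\ell$, we have $\clip_\ell(A)=R$. The projection inequality gives
\begin{equation}\label{eq:vi}
\ip{G-G'}{A-\ell G}\ge0\qquad\text{whenever }\norm{G'}\le1.
\end{equation}

Both $\ip G{V(b)}$ and $\ip{G_0}{V(b)}$ are $o(N^{3/2})\norm b$. For $G$, this follows from \eqref{eq:V} and \eqref{eq:PAR}. The matrix $G_0$ is a combination of the $u_jv_j^\top$ with coefficients in $[0,1]$. By independence, the $N\times J$ matrix $(u_j^\top V_iv_j)_{j,i}$ has Frobenius norm $O(\sqrt{NJ})=o(N)$. This gives the claim for all $\ell$ at once.

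If $b\ne0$, take $G'=-V(b)/\norm{V(b)}$ in \eqref{eq:vi}. With \eqref{eq:V},
\[
c_1N^{3/2}\norm b\le\frac{\norm{V(b)}_F^2}{\norm{V(b)}}\le|\ip G{V(b)}|+2\sqrt N\norm{E+\Xi'-\ell G}_F\le o(N^{3/2})\norm b+O(N^{3/2}).
\]
Hence $\norm b=O(1)$. Taking $G'=G_0$ now gives
\[
\ell\norm{G-G_0}_F^2+\sum_j(s_j-\ell)_+(1-u_j^\top Gv_j)\le2\sqrt N\norm\Xi_F+o(N^{3/2}).
\]
If $s_j>\ell$, then $u_j^\top G_0=v_j^\top$, and so $1-u_j^\top Gv_j\ge\frac12\norm{u_j^\top(G-G_0)}^2$. Finally, the $u_j$ form an orthonormal basis of $\mathbb R^N$, and $\ell+\frac12(s-\ell)_+\ge\frac12\max(\ell,s)$.
\end{proof}

We turn to the theorem. The matrix $W-\hat w\one\one^\top$ also has limiting law $\mu$, so $m_2\le w(1-w)$ by Fatou's lemma. Split the singular value decomposition of $W$ as $W_0+W_1$, where $W_0$ holds the singular values above $z_N\sqrt T$. Since $z^2\mu((z,\infty))\to0$ as $z\to\infty$, we can let $z_N\to\infty$ so slowly that
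\[
z_N^2(\rank W_0+r+d+2)=o(N),\qquad\norm{W_1}_F^2/(NT)\to m_2.
\]
The singular value law of $W_1$ then converges to $\mu$ together with its second moment.

Lemma~\ref{l:clip} applies with $E=U+\tau W_1$ and $\Xi=0$. Here $B$ collects $\tau W_0$, $L^*$, and the errors in $XHZ$ and in the fixed effects. As $\ell/\sqrt T\pto c$, we obtain $\norm{R-\clip_{c\sqrt T}(E)}_F=o(N)$. Also $|\ip{W_0}R|\le\ell\sqrt{\rank W_0}\,\norm W_F=o(N^2)$ and $\ip{W_1}U=O(N)$.

Let $F_N(t)$ be $1/(2NT)$ times the squared Frobenius distance from $U+tW_1$ to the spectral ball of radius $c\sqrt T$. Its derivative at $\tau$ is $\ip{W_1}{E-\clip_{c\sqrt T}(E)}/(NT)$. Therefore
\[
\ip WR/(NT)=\tau m_2-F_N'(\tau)+o(1).
\]
For every $t$ we have $F_N(t)\pto F(t)$, because $s_j(U+tW_1)\le\norm U+|t|s_j(W_1)$ gives uniform integrability. Each $F_N$ is convex, and its derivative is Lipschitz with constant $\norm{W_1}_F^2/(NT)\to m_2$. Comparison with difference quotients shows that $F$ is differentiable and $F_N'(\tau)\pto F'(\tau)$. This proves the limit formula.

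The function $F$ is even and convex with an $m_2$-Lipschitz derivative. So $0\le F'(\tau)/\tau\le m_2$ for $\tau\neq0$, and the limit lies between $0$ and $\tau$. Its upper bound follows from $|\ip{W_1}R|\le\ell\norm{W_1}_*$. For $\tau\ne0$, the limit equals $\tau$ exactly when $m_2=w(1-w)$ and $F'(\tau)=0$. If $c\ge\sigma s_+$, the minimum of $F$ is $F(0)=0$, so $F'(\tau)=0$ is equivalent to $F(\tau)=0$. \qed

\subsection{Proof of Theorem~\ref{th:cv}}

We compute the evaluation error above the noise edge (Lemma~\ref{l:above}). We then show that it is larger far above the edge (Lemma~\ref{l:large}) and below it (Lemma~\ref{l:small}).

Fix a fold and write $\Omega,\Omega'$ for its two sets. Cells belong to them independently with probabilities $\rho=(1-w)^2$ and $\rho'=w(1-w)$. The training noise $E=P_\Omega U$ has iid entries of variance $\rho\sigma^2$, and $R=E-P_\Omega D$. Moreover,
\begin{equation}\label{eq:scale}
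\ell=\rho c\sqrt T\,(1+o(1)),\qquad\norm E=\rho c^*\sqrt T\,(1+o(1)).
\end{equation}
Let $q=\norm{P_{\Omega'}D}_F$ be the evaluation error.

Put $G_*=\Phi\Psi^\top$, $\bar\Phi=[\Phi,\one/\sqrt N]$ and $\bar\Psi=[\Psi,\one/\sqrt T]$. Let $\cT$ be the space of matrices $\bar\Phi A^\top+B\bar\Psi^\top$. It contains $L^*$ and the fixed effects, and has dimension $(r+1)(N+T-r-1)$. Put $\cS=\cT+\cA$ and $L_\perp=P_{\cT^\perp}\hat L$. Then $D-L_\perp\in\cS$. By the duality of the nuclear and spectral norms,
\begin{equation}\label{eq:dec}
\norm{\hat L}_*\ge\ip{G_*}{\hat L}+\norm{L_\perp}_*.
\end{equation}

Part (ii) of the next lemma is the tangent space isometry of \citet{cr}, with the covariates added.

\begin{lemma}[Sampling bounds]\label{l:samp}
Let $\Omega$ contain each cell independently with a fixed probability $\rho\in(0,1]$. Let $E$ have iid entries from a fixed centered sub-Gaussian law of variance $\sigma_E^2$. Suppose both are independent of the $V_j$. Then:
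\begin{enumerate}
\item[(i)] $\norm{P_\cT P_\cA}=o(1)$;
\item[(ii)] $\norm{P_\cS(P_\Omega-\rho)P_\cS}=o(1)$;
\item[(iii)] $\norm{(P_\Omega-\rho)G_*}=o(1)$ and $\norm{(P_\Omega-\rho)P_\cT E}=o(\sqrt N)$;
\item[(iv)] $\norm{P_\cA E}_F^2=o(N)$, $\norm{P_\cT E}_F^2=\sigma_E^2(r+1)(N+T)+o(N)$ and $\ip E{G_*}=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assumption~\ref{a2}.2 and the centering give $\norm{P_\cT(XHZ)}_F=o(1)\norm{XHZ}_F$. Elements of $\cT$ have rank at most $2r+2$, so $\norm{P_\cT V(\beta)}_F\le C\norm{V(\beta)}$. Now use \eqref{eq:V} and \eqref{eq:gram}.

(ii) A matrix of unit Frobenius norm in $\cT$ has entries $o(N^{-1/4})$. By \eqref{eq:gram}, one in $\cA$ has entries $O(\sqrt d\log^2N/N)$. By (i), one in $\cS$ therefore has entries $o(N^{-1/4})$. Write the operator as a sum over cells. Conditionally on the $V_j$, apply the matrix Bernstein inequality with $h=N^{-1/2}$.

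(iii) The centered indicator matrix of $\Omega$ has norm $O(\sqrt N)$. Sub-Gaussian tails give $\norm{E^\top\bar\Phi}_{2,\infty}+\norm{E\bar\Psi}_{2,\infty}=O(\sqrt{\log N})$. Apply Schur's inequality to $G_*$ and to each term of
\[
P_\cT E=\bar\Phi(E^\top\bar\Phi)^\top+(E\bar\Psi)\bar\Psi^\top-\bar\Phi(\bar\Phi^\top E\bar\Psi)\bar\Psi^\top.
\]

(iv) The squared norm of the projection of $E$ on an independent space of dimension $n$ has mean $n\sigma_E^2$ and variance $O(n)$.
\end{proof}

The next lemma covers two cases. The first is the training fit. The second is the null-imposed fit to $Y-tW$, uniformly over bounded $\delta=\tau-t$. In that case $\rho=1$ and $E=U+\delta W_c$, where $W_c=W-w\one\one^\top$. We then count the constant $\delta w$ as part of $Y^*$, so that again $R=E-P_\Omega D$. Uniformity in $\delta$ follows by applying Lemma~\ref{l:samp} to $U$ and $W_c$ separately.

\begin{lemma}[Penalties above the edge]\label{l:above}
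Fix $\varepsilon>0$ and suppose that $\norm E+\varepsilon\sqrt N\le\ell\le C\sqrt N$. Then
\[
D=D_1+S+L_\perp,\qquad D_1=\rho^{-1}(P_\cT E-\ell G_*),
\]
with $S\in\cS$ and $\norm S_F+\norm{L_\perp}_*=o(\sqrt N)$. Moreover, $\rank\hat L=r$ with probability tending to one.
\end{lemma}

\begin{proof}
Define $S$ by the display. Put
\[
R_1=E-\rho D_1=P_{\cT^\perp}E+\ell G_*,\qquad\Theta=(P_\Omega-\rho)D_1,\qquad y=\norm{P_\cT(R-R_1)}_F.
\]
We bound $\ip{R-R_1}D$ from both sides. First, \eqref{eq:kkt} and \eqref{eq:dec} give
\[
\ip{R-R_1}{\hat L}\ge(\ell-\norm E)\norm{L_\perp}_*\ge\varepsilon\sqrt N\norm{L_\perp}_*.
\]
Next, let $\Phi_j,\Psi_j$ be the columns of $\Phi,\Psi$, and put $\eta_j=\ell-\Phi_j^\top R\Psi_j\ge0$. Since $\norm R\le\ell$, both $\norm{R\Psi_j-\ell\Phi_j}^2$ and $\norm{R^\top\Phi_j-\ell\Psi_j}^2$ are at most $2\ell\eta_j$. Both $R$ and $R_1$ have zero row and column sums, so $y^2\le4\ell\sum_j\eta_j$. Therefore
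\[
\ip{R_1-R}{L^*}=\sum_js_j(L^*)\eta_j\ge\frac{s_r(L^*)}{4\ell}\,y^2.
\]
By \eqref{eq:PAR} and Lemma~\ref{l:samp}(i),(iv), we have $\norm{P_\cA(R-R_1)}_F=o(\sqrt N)$. Since $S-D_\cA\in\cT$, we also have $\norm{D_\cA}_F\le2\norm S_F$. The fixed effects are orthogonal to $R-R_1$. Adding the contributions,
\[
\ip{R-R_1}D\ge\varepsilon\sqrt N\norm{L_\perp}_*+\frac{s_r(L^*)}{4\ell}y^2-o(\sqrt N)\norm S_F.
\]

On the other hand, $R-R_1=-P_\Omega(S+L_\perp)-\Theta$ and $D_1\in\cT$, so
\[
\ip{R-R_1}D\le-\norm{P_\Omega(S+L_\perp)}_F^2-\ip\Theta{S+L_\perp}+y\norm{D_1}_F.
\]
Here $\norm{D_1}_F=O(\sqrt N)$, and $\norm{P_\cS\Theta}_F+\norm\Theta=o(\sqrt N)$ by Lemma~\ref{l:samp}(ii),(iii). Also
\[
y\norm{D_1}_F-\frac{s_r(L^*)}{4\ell}y^2\le\frac{\ell\norm{D_1}_F^2}{s_r(L^*)}=o(N).
\]
The two bounds together give
\[
\norm{P_\Omega(S+L_\perp)}_F^2+\tfrac\varepsilon2\sqrt N\norm{L_\perp}_*\le o(\sqrt N)\norm S_F+o(N).
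\]
In particular, $\norm{L_\perp}_*\le o(1)(\norm S_F+\sqrt N)$. Lemma~\ref{l:samp}(ii) gives $\norm{P_\Omega(S+L_\perp)}_F\ge\sqrt{\rho/2}\,\norm S_F-\norm{L_\perp}_*$. It follows that $\norm S_F=o(\sqrt N)$, and then that $\norm{L_\perp}_*=o(\sqrt N)$.

Now $\norm{R-R_1}=o(\sqrt N)$ and $s_{r+1}(R_1)\le\norm E$. Hence $s_{r+1}(R)<\ell$, and $\rank\hat L\le r$ by \eqref{eq:kkt}. Removing row and column means from $D-D_\cA$ shows that the centered version of $\hat L$ is within $O(\sqrt N)$ of $L^*$. So $\rank\hat L\ge r$.
\end{proof}

The remaining lemmas concern the training fit. The first uses a cone argument of the kind in \citet{nw}.

\begin{lemma}[Large penalties]\label{l:large}
There are constants $C_0,c_1>0$ such that $q\ge c_1\min(\ell,s_r(L^*))$ for all $\ell\ge C_0\sqrt N$.
\end{lemma}

\begin{proof}
Let $n=\norm{D-L_\perp}_F+\norm{L_\perp}_*$, so that $\norm D_F\le n$ and $\norm{D_\cA}_F\le2n$. Note that $\ip RD=\ip ED-\norm{P_\Omega D}_F^2$. By \eqref{eq:kkt}, \eqref{eq:dec}, \eqref{eq:PAR} and Lemma~\ref{l:samp},
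\[
\ell\ip{G_*}{\hat L-L^*}+\ell\norm{L_\perp}_*\le\ip R{\hat L-L^*}\le\ip ED-\ip R{D_\cA}\le C\sqrt N\,n.
\]
Lemma~\ref{l:samp}(i)--(iii), applied to $\Omega'$, gives
\[
\ip{G_*}{\hat L-L^*}=\ip{G_*}D+o(1)n=\ip{G_*}{P_{\Omega'}D}/\rho'+o(1)n.
\]
Thus $\norm{L_\perp}_*\le Cq+(C/C_0+o(1))n$. Lemma~\ref{l:samp}(ii) also gives $\norm{D-L_\perp}_F\le C(q+\norm{L_\perp}_*)$. For large $C_0$, these bounds yield $n\le Cq$.

If $\hat L\ne0$, then $\norm R=\ell$, and $n\ge\norm{P_\Omega D}\ge\ell-\norm E\ge\ell/2$. If $\hat L=0$, then $-L^*$ is the centered version of $D-D_\cA$, and $s_r(L^*)\le3n$.
\end{proof}

Below the edge, the fit absorbs training noise. We must show that this also spoils its predictions on the other cells. The reason is that $R$ vanishes off $\Omega$, while a nonlinear spectral function of $E$ does not. Write $f(A)$ for the matrix obtained by applying $f$ to the singular values of $A$, and put $\bar E=E/(\sigma\sqrt{\rho T})$.

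\begin{lemma}[Mass outside the training set]\label{l:leak}
For every continuous $f$ with $f(0)=0$,
\[
\frac1N\norm{P_{\Omega^c}f(\bar E)}_F^2\pto(1-\rho)\Big[\int f^2d\nu-\Big(\int sf(s)\,d\nu\Big)^2\Big]=(1-\rho)\min_{\alpha\in\mathbb R}\int(f(s)-\alpha s)^2d\nu.
\]
\end{lemma}

\begin{proof}
Since $\norm{\bar E}\pto s_+$, uniform approximation reduces the claim to odd polynomials. Let $\bar E^{[p]}=(\bar E\bar E^\top)^{(p-1)/2}\bar E$. It suffices to show that, for odd $p$ and $p'$,
\begin{equation}\label{eq:walk}
\frac1N\sum_e1\{e\notin\Omega\}\,\bar E^{[p]}_e\bar E^{[p']}_e\pto(1-\rho)\Big[\int s^{p+p'}d\nu-\int s^{p+1}d\nu\int s^{p'+1}d\nu\Big].
\end{equation}
Regard cells as edges of the complete bipartite graph on units and periods. For $e=(i,t)$, the product expands into closed walks that go from $i$ to $t$ in $p$ steps and return in $p'$ steps. A walk that uses $e$ contributes zero, since $E_e=0$ off $\Omega$. For any other walk, the indicator is independent of the product and contributes a factor $1-\rho$ to the mean.

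Consider the mean of the sum without the indicator. Walks that use some edge only once have mean zero. Counting vertices shows that the limit comes from walks that traverse each edge of a tree exactly twice. Up to relabeling, such a walk with $j$ unit vertices has weight $\gamma^{j-1}$. The weights sum to $\int s^{p+p'}d\nu$. Let $\alpha_{p,p'}$ be the total weight of those that use $e$.

In a tree containing $e$, each of the two legs of the walk crosses $e$ an odd number of times and every other edge an even number of times. Each leg therefore crosses $e$ once, and the legs share no other edge. As the graph is a tree, they share no vertices other than $i$ and $t$. Conversely, any two such legs can be glued along $e$, and their weights multiply. Thus $\alpha_{p,p'}=\alpha_{p,1}\alpha_{p',1}$. Every walk with $p'=1$ uses $e$, so $\alpha_{p,1}=\int s^{p+1}d\nu$. This proves \eqref{eq:walk} in mean.

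Two terms of the expansion are uncorrelated if their walks are vertex-disjoint, or if together they use some edge only once. Otherwise their union is connected and has at most $p+p'$ edges, hence at most $p+p'+1$ vertices. The variance is therefore $O(N^{-2}T^{-p-p'}N^{p+p'+1})=O(1/N)$.
\end{proof}

\begin{lemma}[Penalties below the edge]\label{l:small}
For each $\varepsilon\in(0,1)$ there is $c_1>0$ such that $q\ge c_1N$ at all grid points with $c\le(1-\varepsilon)c^*$.
\end{lemma}

\begin{proof}
Let $g_x(s)=\min(s/x,1)$ and $g_0=1$. By \eqref{eq:scale}, the matrix $G_0=\clip_\ell(E)/\ell$ equals $g_x(\bar E)$ for some $x$ in $I=[0,(1-\varepsilon/2)s_+]$. The map $x\mapsto g_x$ is continuous from $I$ to $L^2(\nu)$. No $g_x$ is proportional to $s$ on the support of $\nu$, since $g_x=1$ on $[x,s_+]$. The limit in Lemma~\ref{l:leak} is thus bounded away from zero on $I$.

Apply that lemma at the positive points of a fine partition of $I$. Between neighboring points $x_1<x_2$, monotonicity gives
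\[
\norm{g_x(\bar E)-g_{x_2}(\bar E)}_F^2/N\le\int(g_{x_1}-g_{x_2})^2d\nu+o(1).
\]
Since $G=R/\ell$ vanishes off $\Omega$, there is a constant $\zeta>0$ such that, uniformly,
\begin{equation}\label{eq:far}
\norm{G-G_0}_F^2\ge\norm{P_{\Omega^c}G_0}_F^2\ge\zeta N.
\end{equation}

Order the cells of $\Omega^c$ by decreasing $|D_e|$. Let $\Xi$ be $P_{\Omega^c}D$ with its first $k_0=\lceil\sqrt N\rceil$ entries set to zero. The removed entries form a matrix of rank at most $k_0$. From $R=E-P_\Omega D$ we get
\[
\hat L+R=E-V(b)+B+\Xi,\qquad\rank B\le k_0+r+d+2=o(N).
\]
The lower end of the grid keeps $\ell$ bounded away from zero. If $\norm\Xi_F\le\xi N$ with $\xi\le1$, then \eqref{eq:clip} gives, for every $\eta>0$,
\[
\norm{G-G_0}_F^2\le4\,\#\{j:s_j(E)<\eta\sqrt N\}+(4\xi+o(1))N/\eta.
\]
As $\nu$ has no atom at zero, this contradicts \eqref{eq:far} if first $\eta$ and then $\xi$ are chosen small. Hence $\norm\Xi_F>\xi N$ uniformly, for a fixed $\xi>0$.

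Condition on $\Omega$, $U$ and the covariates. This fixes $D$, while the cells of $\Omega^c$ belong to $\Omega'$ independently with probability $p=\rho'/(1-\rho)$. By Hoeffding's inequality, with probability at least $1-Ce^{-c_1k_0}$, the set $\Omega'$ contains at least $pj/2$ of the first $j$ cells for every $j\ge k_0$. Summation by parts then gives $q^2\ge(p/2)\norm\Xi_F^2$. A union bound over the grid completes the proof.
\end{proof}

We now prove the theorem. Let $\CV_0=K^{-1}\sum_k\norm{P_{\Omega_k'}U}_F^2/|\Omega_k'|$, which does not depend on the penalties. Given the two sets of a fold, its evaluation shocks are independent of its fit. Sub-Gaussian tails and a union bound over the grid give
\begin{equation}\label{eq:cvq}
\CV-\CV_0=\frac1K\sum_k\frac{q_k^2+O(\sqrt{\log N})\,q_k}{|\Omega_k'|}.
\end{equation}
For $c$ in a compact subset of $(c^*,\infty)$, Lemmas~\ref{l:above} and~\ref{l:samp}(ii) give $q^2=\rho'\norm{D_1}_F^2+o(N)$ in each fold. By Lemma~\ref{l:samp}(iv) and \eqref{eq:scale},
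\begin{equation}\label{eq:curve}
N(\CV-\CV_0)=\sigma^2(r+1)(1+\gamma)/\rho+rc^2+o(1).
\end{equation}
The limit is strictly increasing in $c$. For $c\le(1-\varepsilon)c^*$, the left side diverges by Lemma~\ref{l:small}. For all sufficiently large $c$, it is at least $c_1\min(c^2,s_r(L^*)^2/N)$ by Lemma~\ref{l:large}. Hence a grid point with $c/c^*\in(1+\varepsilon/3,1+\varepsilon/2)$ has a smaller criterion than all points with $|c/c^*-1|\ge\varepsilon$. This proves $\hat c\pto c^*$.

At the minimizer, \eqref{eq:cvq} and \eqref{eq:curve} imply $q_k^2=O(N)$ for each $k$. Every fold loss is then $\sigma^2+O(1/N)$, so the standard error is $O(1/N)$. Thus $N(\CV-\CV_0)=O(1)$ at any 1se choice. The lower bound for large $c$ shows that its cutoff is $O(1)$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\textit{Limit of the estimate.} We apply Theorem~\ref{th:any} conditionally on $W$, along subsequences on which its hypotheses hold almost surely. By Theorem~\ref{th:cv}, the limiting cutoff is $c^*$. The matrices $W_c$ and $E=U+\tau W_c$ have iid centered entries. So $m_2=w(1-w)$, and $\nu_\tau$ is the law of $vs$ with $s\sim\nu$. Since $v\,dv/d\tau=w(1-w)\tau$ and $c^*/v=\kappa s_+$,
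\[
F'(\tau)=w(1-w)\,\tau\int s\,(s-\kappa s_+)_+\,d\nu.
\]
As $\int s^2d\nu=1$, the limit is $a(\kappa)\tau$. We have $a(\kappa)=1$ if and only if $\kappa\ge1$. This means $\sigma^2+w(1-w)\tau^2\le\sigma^2/(1-w)^2$, that is, $|\tau|\le\tau_c$.

\textit{Limit of the rank.} We first show that $\norm b=o(1)$. Lemma~\ref{l:clip} applies with this $E$ and $\Xi=0$, and gives $\norm b=O(1)$ and $\norm{G-G_0}_F=o(\sqrt N)$. The latter remains true if $G_0$ is computed at $\ell=c^*\sqrt T$, which makes $G_0$ independent of the $V_j$. With $A$ as in \eqref{eq:A}, both $AG^\top$ and $EG_0^\top$ are symmetric, and
\[
\norm{AG^\top-EG_0^\top+V(b)G_0^\top}_F\le\norm{E-V(b)}\,\norm{G-G_0}_F+\norm{\Xi'}_F=o(N).
\]
Hence $\norm{\cK V(b)}_F=o(N)$ for the map $\cK M=MG_0^\top-G_0M^\top$. This map has norm at most $2$, and $\tr\cK^*\cK=2(N-1)\norm{G_0}_F^2\ge c_1N^2$. By \eqref{eq:V}, $\norm b=o(1)$.

Thus $\hat L+R$ differs from $E$ by a matrix of spectral norm $o(\sqrt N)$ and a matrix of rank $o(N)$. Consequently,
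\begin{equation}\label{eq:esd}
\text{the singular value law of }\hat L+R\text{ converges in probability to }\nu_\tau.
\end{equation}
By \eqref{eq:kkt}, the rank of $\hat L$ is the number of singular values of $\hat L+R$ above $\hat c\sqrt T$. The claim follows because $\nu$ has no atoms.

\textit{Effects below the critical size.} Consider the null-imposed fit to $Y-tW$, with $\delta=\tau-t$ in a compact subset of $(-\tau_c,\tau_c)$. The function $\delta\mapsto\norm{U+\delta W_c}/\sqrt T$ is Lipschitz with constant $O(1)$. It therefore converges uniformly to $s_+\sqrt{\sigma^2+w(1-w)\delta^2}$, which stays strictly below $c^*$. Lemma~\ref{l:above} gives $\rank\hat L=r$ and, with $E=U+\delta W_c$,
\[
R=E-P_\cT E+\ell G_*-S-L_\perp.
\]
By Lemma~\ref{l:samp}, $\ell\ip{W_c}{G_*}=O(\sqrt N)$ and
\[
|\ip{W_c}{S+L_\perp}|\le\norm{P_\cS W_c}_F\norm S_F+\norm{W_c}\norm{L_\perp}_*=o(N).
\]
Also $\ip{W_c}{P_\cT E}=\delta w(1-w)(r+1)(N+T)+o(N)$, since $\ip{P_\cT W_c}U=O(\sqrt N)$. In \eqref{eq:rot}, the numerator equals $\ip{W_c}R$ and the denominator equals $\norm{W_c}_F^2+O(1)$. Uniformly in $\delta$, we obtain
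\begin{equation}\label{eq:exp}
\trot(Y-tW)=\delta-\delta\,\frac{(r+1)(N+T)}{NT}+\frac{\ip{W_c}U}{NT\,w(1-w)}+o(1/N).
\end{equation}
Set $t=0$ and apply the central limit theorem to the iid sum $\ip{W_c}U$. \qed

\subsection{Proof of Theorem~\ref{th:fix}}

The divided difference $\psi[x,y]$ lies in $[0,1]$. For $x\ne y$ it is continuous in $(x,y,\hat c)$, and it is unchanged when these are replaced by $(x/v^2,y/v^2,\hat c/v)$. Let $\psi_0(x)=\min(x,\kappa s_+\sqrt x)$. Theorem~\ref{th:cv} and \eqref{eq:esd} give
\[
\hat a\pto(1-\gamma)\int\psi_0[s^2,0]\,d\nu(s)+\gamma\iint\psi_0[s^2,t^2]\,d\nu(s)\,d\nu(t).
\]
We claim that the right side equals $\int\psi_0(s^2)\,d\nu=a(\kappa)$. With $x^k$, $k\ge1$, in place of $\psi_0$, this identity is \eqref{eq:rec}. So it holds for all polynomials that vanish at zero. Approximate $\psi_0'$ boundedly and almost everywhere on $[0,s_+^2]$ by polynomials, and integrate them from zero. Their divided differences converge boundedly off the diagonal, and dominated convergence proves the claim. Since $a(\kappa)>0$, Theorem~\ref{th:main} gives $\tdf\pto\tau$.

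Because \eqref{eq:exp} is uniform, we may insert $t=\tdf$. Then $\delta=o(1)$, and
\[
\hat\tau_2-\tau=\frac{\ip{W_c}U}{NT\,w(1-w)}+o(1/N).
\]
This gives the normal limit. By Lemma~\ref{l:above}, the residual of the refit is within $O(\sqrt N)$ of $U+\delta W_c$ in Frobenius norm. Its mean square therefore converges to $\sigma^2$. \qed

\end{document}
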